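# Limits of Randomization in Obnoxious Facility Location Games for Multi-Location Agents with Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized mechanisms that place one obnoxious facility in $[0,1]$ for agents with several private locations, aiming to maximize the sum of their satisfactions. For the sum-variant satisfaction, Wang, Fang and Liu gave a group strategy-proof $\frac43$-approximation and a lower bound of $1.0625$. We prove that their mechanism is optimal among all randomized group strategy-proof mechanisms. It is not optimal among strategy-proof mechanisms: we construct one with ratio at most $1.31$, which sometimes builds at the midpoint of the interval. Little further improvement is possible, as every randomized strategy-proof mechanism has ratio at least $2/\lambda\approx1.2844$, where $\lambda+\ln\lambda=2$. Both lower bounds hold for every even number of agents, in the limit as the number of locations per agent grows. For the max-variant satisfaction, we raise the lower bound from $1.0448$ to $\frac98$, again for every even number of agents.

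**Keywords:** Obnoxious facility location · Satisfaction · Randomized mechanism · Group strategy-proof · Lower bound

## 1 Introduction

A planner who must site a landfill or a power plant has to ask the affected parties where they are, and they may answer strategically. A party such as a firm or a household often occupies several locations. Parties also differ in how much is at stake for them. The *satisfaction* of an agent accounts for this by rescaling her utility so that her worst site is worth $0$ and her best site is worth $1$.

Wang, Fang and Liu [12] introduced facility location games that combine multiple locations with satisfaction. For an obnoxious facility, they showed that the best deterministic ratio for the total satisfaction is $2$. They also showed that choosing each endpoint with probability proportional to its number of supporters is group strategy-proof and has ratio $\frac43$. Their randomized lower bounds are close to $1$.

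We ask how far this proportional mechanism can be improved. Its weakness is that a nearly indifferent agent counts as much as one who cares greatly. To tell them apart without money, a mechanism can charge for influence by placing probability on an undesirable interior point. For the sum-variant satisfaction, we show that such charges give a small improvement against individual manipulation, and that no mechanism gives any improvement against coalitions.

### 1.1 Related Work

Approximate mechanism design without money, including its extension to agents with several locations, goes back to Procaccia and Tennenholtz [11]. Three lines of subsequent work are relevant here.

**Obnoxious Facility Location Games.** When utility equals distance, Cheng et al. [3] obtained ratios $3$ and $\frac32$ on an interval for deterministic and randomized mechanisms. Deterministic strategy-proof mechanisms were characterized in [6,8]. Feigenbaum and Sethuraman [6] proved a randomized lower bound of $2/\sqrt3$ and extended both upper bounds to multi-location agents. Chan et al. [2] considered $L_p$ objectives. These results concern utilities that are not rescaled.

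**Facility Location Games with Satisfaction.** Mei et al. [9] defined satisfaction for single-location agents and obtained the ratios $2$ and $\frac43$ for an obnoxious facility. The closest work to ours is [12], which extends these ratios to multi-location agents. To our knowledge, its randomized bounds are the best previously known for this model.

**Cardinal Voting.** Letting an agent choose from a menu of lotteries is a known way to elicit the strength of her preferences; see Feige and Tennenholtz [5]. Filos-Ratsikas and Miltersen [7] mixed such a menu with an ordinal rule to beat every truthful ordinal mechanism for three candidates. Our mechanism follows this idea. Gibbard [4] decomposed ordinal strategy-proof lotteries into one-agent and two-outcome rules, and Barberà et al. [1] decomposed smooth cardinal rules on the unrestricted domain into one-agent rules. Our Lemma 3 is an analogue for a restricted domain and assumes no smoothness. Lemma 2 is the standard envelope argument of Myerson [10].

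### 1.2 Our Results

Section 3 treats the sum-variant satisfaction and contains our main result, the tight bound of $\frac43$ for group strategy-proof mechanisms. Section 4 treats the max-variant satisfaction. Table 1 lists the upper bounds (UB) and lower bounds (LB).

**Table 1.** Randomized mechanisms for the social satisfaction. Our lower bounds are for any even number of agents. Those marked $*$ are limits as the number of locations per agent grows.

| Individual objective | Requirement | Known [12] | This paper |
|---|---|---|---|
| Sum-variant | Strategy-proof | UB: $4/3$, LB: $1.0625$ | UB: $1.31$ (Theorem 1), LB: $1.2844^*$ (Theorem 2) |
| Sum-variant | Group strategy-proof | UB: $4/3$, LB: $1.0625$ | LB: $4/3^*$, tight (Theorem 3) |
| Max-variant | Either | UB: $4/3$, LB: $1.0448$ | LB: $9/8$ (Theorem 4) |

Theorems 1 and 3 together show that group strategy-proofness is strictly more costly than strategy-proofness. Theorems 2 and 3 use only profiles with locations in $\{0,\frac12,1\}$. They place no restriction on where the facility is built, and they assume neither anonymity nor continuity.

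## 2 Preliminaries

We use the model of [12]. There are agents $N=\{1,\dots,n\}$. Agent $i$ privately holds $\mathbf x_i=(x_{i1},\dots,x_{i\omega_i})\in[0,1]^{\omega_i}$, where $\omega_i$ is public. A randomized mechanism maps each reported profile $\mathbf x$ to a lottery over $[0,1]$.

**Individual Objectives.** The distance from a site $y$ to agent $i$ is $d_i(y)=\sum_j|y-x_{ij}|$ in the *sum-variant* and $d_i(y)=\max_j|y-x_{ij}|$ in the *max-variant*. Her satisfaction is
$$s_i(y)=\frac{d_i(y)-\min d_i}{\max d_i-\min d_i},$$
with extrema taken over $[0,1]$. If $d_i$ is constant, we put $s_i\equiv1$, as in the examples of [12]. Our lower bounds do not use such agents. Lotteries are evaluated by expected satisfaction.

The function $s_i$ is convex, so $\max\{s_i(0),s_i(1)\}=1$. Unless it is constant, it has a zero, and convexity then gives $s_i(\frac12)\le\frac12$.

**Social Objective.** The *social satisfaction* is $SS(y)=\sum_i s_i(y)$. By convexity, it is maximized at $0$ or $1$. The *approximation ratio* of a mechanism $f$ is the supremum over profiles of $\max_ySS(y)/\mathbb E_{y\sim f(\mathbf x)}[SS(y)]$.

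A mechanism is *strategy-proof* if no agent can strictly gain by misreporting, whatever the others report. It is *group strategy-proof* if no coalition has a joint misreport from which all its members strictly gain.

We use the following standard fact (see, e.g., [7]).

**Fact 1.** *Under a strategy-proof mechanism, agents with identical true locations cannot gain by a joint misreport.*

Indeed, switch their reports back to the truth one at a time. Each switch weakly increases the satisfaction of the switching agent, which is the common satisfaction of all of them.

Throughout, $\lambda\approx1.55715$ denotes the solution of $\lambda+\ln\lambda=2$.

## 3 Sum-Variant Satisfaction

We first present a strategy-proof mechanism that beats $\frac43$. We then describe how any strategy-proof mechanism behaves on profiles with two groups of agents, and derive both lower bounds from this description.

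### 3.1 A Strategy-Proof Mechanism

Let $N_1=\{i:s_i(0)\ge s_i(1)\}$, $N_2=N\setminus N_1$ and $p=|N_1|/n$. Write $\delta_y$ for the lottery concentrated at $y$.

**Mechanism 1.** Given a profile, run one of the following two branches.

- With probability $\frac34$: build at $0$ with probability $\operatorname{median}\{0,\frac{8p-1}{6},1\}$, and otherwise at $1$.
- With probability $\frac14$: draw an agent $i$ and a number $t\in[0,\frac14]$ uniformly and independently. Among the lotteries
$$\tfrac12\delta_0+\tfrac12\delta_1,\qquad(1-t)\delta_0+t\delta_{1/2},\qquad(1-t)\delta_1+t\delta_{1/2},$$
use the best one for agent $i$, breaking ties in favor of the first.

**Theorem 1.** *For the sum-variant satisfaction and any numbers of agents and locations, Mechanism 1 is strategy-proof and has approximation ratio at most $1.31$.*

*Proof.* In the first branch, a misreport cannot increase the probability of an endpoint that the agent strictly prefers. In the second, the selected agent receives her best lottery from a menu that does not depend on the reports. Hence the mechanism is strategy-proof.

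We turn to the ratio. Put $a_i=\min\{s_i(0),s_i(1)\}$ and $m_i=s_i(\frac12)$. The fair coin is worth $(1+a_i)/2$ to agent $i$, which is at least both $a_i$ and $m_i$. So the lottery favoring her worse endpoint is never used. The lottery favoring her better endpoint is used exactly when $2t(1-m_i)<1-a_i$. These values of $t$ form an initial segment of $[0,\frac14]$, whose length we denote by $g_i/4$. Then
$$\tfrac12g_i(1-m_i)\le1-a_i\le g_i,\qquad g_im_i\le\tfrac12g_i.\tag{1}$$
The first inequality follows from the definition of $g_i$. The second is trivial if $g_i=1$, and otherwise follows by letting $t\downarrow g_i/4$. The third holds because $g_i>0$ implies that $s_i$ is not constant.

When agent $i$ is selected, her better endpoint, the midpoint and her worse endpoint have probabilities
$$\frac{1+g_i}{2}-\frac{g_i^2}{8},\qquad\frac{g_i^2}{8},\qquad\frac{1-g_i}{2}.$$

Let $S_0,S_m,S_1$ be the average satisfactions at $0,\frac12,1$. The argument below uses only that $s_i(0)=1$ on $N_1$ and $s_i(1)=1$ on $N_2$, so by symmetry we may assume $S_0\le S_1$. Let $W$ be the expected average satisfaction and $r=\frac{100}{131}$. We must show that $W\ge rS_1$. Define
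$$\gamma=\frac1n\sum_{i\in N_1}g_i,\qquad\beta=\frac1n\sum_{i\in N_2}g_i,\qquad M=\frac1n\sum_{i\in N_1}g_im_i.$$
Clearly $\gamma\le p\le1-\beta$ and $M\le S_m$. By (1),
$$S_0\ge1-\beta,\qquad S_1\le1-\frac{\gamma-M}{2},\qquad0\le M\le\frac\gamma2\le S_0.\tag{2}$$

Define $\gamma_2\le\gamma$ and $\beta_2\le\beta$ in the same way as $\gamma$ and $\beta$, with $g_i^2$ in place of $g_i$. With $h=\operatorname{median}\{\frac18,p,\frac78\}$, we have
$$W=hS_0+(1-h)S_1+\frac{\gamma-\beta}{8}(S_0-S_1)-\frac{\gamma_2}{32}(S_0-S_m)-\frac{\beta_2}{32}(S_1-S_m).$$
Replacing $S_m$ by $M$, and then $\gamma_2,\beta_2$ by $\gamma,\beta$, does not increase this expression. Thus
$$W\ge\Big(h+\frac{3\gamma}{32}-\frac\beta8\Big)S_0+\Big(1-h+\frac{3\beta}{32}-\frac\gamma8\Big)S_1+\frac{\beta+\gamma}{32}M,\tag{3}$$
and all three coefficients are nonnegative.

If $\beta>\frac78$, then $\gamma\le p<\frac18$ and $h=\frac18$. The coefficient of $S_1$ is at least $\frac78-\frac1{64}>r$, and we are done.

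Otherwise $h\le1-\beta$. Since $S_0\le S_1$, inequality (3) remains true with $h$ replaced by $1-\beta$. The first two coefficients become
$$q_0=1-\frac{9\beta}{8}+\frac{3\gamma}{32}\ge0,\qquad q_1=\frac{35\beta}{32}-\frac\gamma8.$$
If $q_1\ge r$, we are again done. If $q_1<r$, then (2) gives
$$W-rS_1\ge\Phi(M):=q_0(1-\beta)+\frac{\beta+\gamma}{32}M+(q_1-r)\Big(1-\frac{\gamma-M}{2}\Big).$$
As $\Phi$ is affine, it suffices to check $M=0$ and $M=\gamma/2$. Expanding and completing the square in $\beta$,
$$\begin{aligned}
\Phi(0)&=\frac98\Big(\beta-\frac{11}{24}-\frac{41\gamma}{144}\Big)^2+\Big(\frac{391}{512}-r\Big)+\Big(\frac r2-\frac{499}{1536}\Big)\gamma-\frac{529}{18432}\gamma^2\\
&\ge0.0003+0.05\gamma-0.03\gamma^2,\\[4pt]
\Phi(\gamma/2)&=\frac98\Big(\beta-\frac{11}{24}-\frac{5\gamma}{32}\Big)^2+\Big(\frac{391}{512}-r\Big)+\Big(\frac r4-\frac{197}{1024}\Big)\gamma+\frac{159}{8192}\gamma^2\\
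&\ge0.0003-0.0016\gamma+0.019\gamma^2.
\end{aligned}$$
The first bound is positive because $0\le\gamma\le1$. The second is positive because its discriminant is negative. ∎

### 3.2 Profiles with Two Groups

Let $\varphi_0(y)=\max\{1-2y,0\}$ and $\varphi_1(y)=\max\{2y-1,0\}$. An agent has *type* $(t_0,t_1)$ if her satisfaction is $t_0\varphi_0+t_1\varphi_1$.

Suppose an agent has $k$ locations, of which $j\le k/2$ are at $1$ and the rest are at $\frac12$. Then
$$d_i(y)-d_i(\tfrac12)=\tfrac k2\varphi_0(y)+\tfrac{k-2j}{2}\varphi_1(y),$$
so her type is $(1,1-2j/k)$. Reflection gives the type $(1-2j/k,1)$. Hence, for all $a,b\ge0$, the types
$$A(a)=\frac{(1,a)}{\max\{1,a\}},\qquad B(b)=\frac{(b,1)}{\max\{1,b\}}$$
can be realized to within $2/k$. For such agents, a lottery matters only through $P=\mathbb E[\varphi_0]$ and $Q=\mathbb E[\varphi_1]$. The pair $(P,Q)$ lies in the triangle $T=\{P,Q\ge0,\ P+Q\le1\}$.

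Call a map $F=(P,Q):[0,\infty)^2\to T$ an *$r$-rule* if the following hold for all $a,a',b,b'\ge0$.

- **(R1)** $(1,a)\cdot F(a,b)\ge(1,a)\cdot F(a',b)$ and $(b,1)\cdot F(a,b)\ge(b,1)\cdot F(a,b')$.
- **(R2)** $v\cdot F(a,b)\ge r\max\{v_0,v_1\}$, where $v=(v_0,v_1)=A(a)+B(b)$.

Call it *stable* if, in addition:

- **(R3)** No difference $F(a',b')-F(a,b)$ has positive inner product with both $(1,a)$ and $(b,1)$.

These conditions are preserved by the symmetry that replaces $F$ with $(a,b)\mapsto(Q(b,a),P(b,a))$.

**Lemma 1.** *Fix an even $n$ and $r>0$. Suppose that for infinitely many $k$ there is a strategy-proof mechanism with ratio at most $1/r$ for $n$ agents with $k$ locations each. Then an $r$-rule exists. If these mechanisms are group strategy-proof, a stable $r$-rule exists.*

The proof is a compactness argument and is given in the appendix. In the rest of this subsection, $F$ is an $r$-rule.

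**Lemma 2.** *Fix $b$. The function $Q(\cdot,b)$ is nondecreasing. For $a<a'$ there is $\tilde a\in[a,a']$ such that*
$$F(a',b)-F(a,b)=\big(Q(a',b)-Q(a,b)\big)\,(-\tilde a,1).\tag{4}$$
*Moreover,*
$$P(a,b)+aQ(a,b)=P(0,b)+\int_0^aQ(t,b)\,dt.\tag{5}$$
*The symmetric statements hold in the second argument.*

*Proof.* Write $(\Delta P,\Delta Q)$ for the left side of (4). By (R1),
$$\Delta P+a\Delta Q\le0\le\Delta P+a'\Delta Q.$$
This gives $\Delta Q\ge0$ and (4). It also shows that the increment of $t\mapsto P(t,b)+tQ(t,b)$ over $[a,a']$ lies between $(a'-a)Q(a,b)$ and $(a'-a)Q(a',b)$. Summing over finer and finer partitions gives (5). ∎

The next lemma says that the two groups affect the outcome independently of each other.

**Lemma 3.** *If $ab<1$, then $F(a,b)=F(a,0)+F(0,b)-F(0,0)$.*

*Proof.* Let $E(a,b)=F(a,b)-F(a,0)-F(0,b)+F(0,0)$, with coordinates $E_P,E_Q$. Equation (5) and its symmetric version give
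$$\begin{aligned}
E_P(a,b)+aE_Q(a,b)&=\int_0^aE_Q(t,b)\,dt,\\
bE_P(a,b)+E_Q(a,b)&=\int_0^bE_P(a,t)\,dt.
\end{aligned}$$
Fix a rectangle $[0,a^*]\times[0,b^*]$ with $a^*b^*<1$. On it, the determinant $1-ab$ of this linear system is bounded away from zero. So there is $C>0$ such that, throughout the rectangle,
$$\|E(a,b)\|_\infty\le C\int_0^a|E_Q(t,b)|\,dt+C\int_0^b|E_P(a,t)|\,dt.$$
Let $K$ be the supremum of $e^{-4C(a+b)}\|E(a,b)\|_\infty$ on the rectangle. It is finite because $F$ is bounded. Each of the two terms on the right is at most $\frac K4e^{4C(a+b)}$. Hence $K\le K/2$, and $K=0$. ∎

Define the satisfaction of each group when the other group has parameter $0$:
$$U(a)=P(a,0)+aQ(a,0),\qquad V(b)=bP(0,b)+Q(0,b)\qquad(a,b\in[0,1]).$$
Write $F(0,0)=(c_0,c_1)$.

**Lemma 4.** *For every $t\in[0,1]$,*
$$U(1)-r\ge e^{t-1}(c_0+tc_1-rt),\qquad V(1)-r\ge e^{t-1}(tc_0+c_1-rt).$$

*Proof.* For $a\le1$, condition (R2) at $(a,0)$ reads
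$$U(a)+Q(a,0)\ge r(1+a).$$
By (5), $U$ is Lipschitz and $U'(a)=Q(a,0)$ almost everywhere. Thus $Z(a)=U(a)-ra$ satisfies $Z+Z'\ge0$ almost everywhere, so $e^aZ(a)$ is nondecreasing. It follows that $Z(1)\ge e^{t-1}Z(t)$. Finally, $U(t)\ge c_0+tc_1$ by (R1). The second inequality is symmetric. ∎

### 3.3 Lower Bound for Strategy-Proof Mechanisms

Lemma 4 forces each group to be treated well when it is nearly indifferent between the endpoints. By Lemma 3, the mechanism must be able to afford this for both groups at once.

**Theorem 2.** *For every even $n$ and every $\varepsilon>0$ there is $k_0$ with the following property. For $n$ agents with $k\ge k_0$ locations each, every randomized strategy-proof mechanism has approximation ratio at least $2/\lambda-\varepsilon$ for the sum-variant social satisfaction.*

*Proof.* By Lemma 1, it suffices to show that every $r$-rule has $r\le\lambda/2$. Put $\sigma=c_0+c_1$. For $a<1$, Lemma 3 gives
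$$\begin{aligned}
U(a)+V(a)&\le P(a,0)+Q(a,0)+P(0,a)+Q(0,a)\\
&=P(a,a)+Q(a,a)+\sigma\le1+\sigma.
\end{aligned}$$
By continuity, $U(1)+V(1)\le1+\sigma$. Adding the two inequalities of Lemma 4, we obtain
$$1+\sigma-2r\ge e^{t-1}\big((1+t)\sigma-2rt\big).$$
Take $t=\lambda-1$, so that $e^{t-1}=1/\lambda$. Then $\sigma$ cancels, leaving $1-2r\ge-2r(\lambda-1)/\lambda$. This is $r\le\lambda/2$. ∎

### 3.4 Lower Bound for Group Strategy-Proof Mechanisms

A group that slightly overstates its parameter loses little, while the other group gains. If both groups can affect the outcome in this way, they can exchange favors.

**Lemma 5.** *Let $F$ be a stable $r$-rule and let $a^*b^*<1$. Then $F(a^*,0)=F(0,0)$ or $F(0,b^*)=F(0,0)$.*

*Proof.* Suppose neither holds. By Lemma 2, the nondecreasing functions $Q(\cdot,0)$ on $[0,a^*]$ and $P(0,\cdot)$ on $[0,b^*]$ are both nonconstant.

Let $X(\xi)$ be the supremum of the increments of the first function over subintervals of length at most $\xi$. Define $Y(\eta)$ likewise for the second. Both $X$ and $Y$ are positive, nondecreasing and at most $1$. Subdividing the two intervals evenly shows that, for some $c>0$, we have $X(\xi),Y(\xi)\ge c\xi$ for all $\xi\in(0,1]$.

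Put $\kappa=1-a^*b^*$. We claim that there are $\xi,\eta>0$ with
$$\xi X(\xi)<\kappa Y(\eta),\qquad\eta Y(\eta)<\kappa X(\xi).\tag{6}$$
If $X$ and $Y$ both tend to $0$ at $0$, take $\xi=\eta\le1$ so small that both values are below $\kappa c$. If $\inf X>0$, first choose $\eta<\kappa\inf X$ and then $\xi<\kappa Y(\eta)$. The case $\inf Y>0$ is symmetric.

Since (6) is strict, there are intervals $[a,a']\subseteq[0,a^*]$ and $[b,b']\subseteq[0,b^*]$, of lengths at most $\xi$ and $\eta$, whose increments $x$ and $y$ satisfy $\xi x<\kappa y$ and $\eta y<\kappa x$. By Lemmas 2 and 3,
$$D:=F(a',b')-F(a,b)=x(-\tilde a,1)+y(1,-\tilde b)$$
for some $\tilde a\in[a,a']$ and $\tilde b\in[b,b']$. Therefore
$$\begin{aligned}
(1,a)\cdot D&=x(a-\tilde a)+y(1-a\tilde b)\ge-\xi x+\kappa y>0,\\
(b,1)\cdot D&=x(1-\tilde ab)+y(b-\tilde b)\ge\kappa x-\eta y>0.
\end{aligned}$$
This contradicts (R3). ∎

**Theorem 3.** *For every even $n$ and every $\varepsilon>0$ there is $k_0$ with the following property. For $n$ agents with $k\ge k_0$ locations each, every randomized group strategy-proof mechanism has approximation ratio at least $\frac43-\varepsilon$ for the sum-variant social satisfaction.*

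*Proof.* By Lemma 1, it suffices to show that every stable $r$-rule has $r\le\frac34$. We first claim that, after applying the symmetry if necessary, there is $\theta\in[0,1]$ such that
$$F(a,0)=(c_0,c_1)\ \text{ if }a<\theta,\qquad F(0,b)=(c_0,c_1)\ \text{ if }\theta b<1.\tag{7}$$
If $F(\cdot,0)$ and $F(0,\cdot)$ are both constant on $[0,1)$, take $\theta=1$. Otherwise we may assume that
$$\theta:=\inf\{a:F(a,0)\ne F(0,0)\}<1.$$
The first part of (7) is then immediate. If $\theta b<1$, there is $a$ with $ab<1$ and $F(a,0)\ne F(0,0)$, so Lemma 5 gives the second part.

Apply (R2) at $(a,0)$ and let $a\uparrow\theta$, or take $a=0$ if $\theta=0$. This gives
$$c_0+(1+\theta)c_1\ge r(1+\theta).\tag{8}$$
Next apply (R2) at $(0,b)$ and let $b\uparrow1/\theta$, where $1/0=\infty$. The vector $A(0)+B(b)$ tends to $(2,\theta)$, so
$$2c_0+\theta c_1\ge2r.\tag{9}$$
Adding $\theta$ times (8) to (9) yields $(2+\theta)(c_0+\theta c_1)\ge r(2+\theta+\theta^2)$. Equivalently,
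$$c_0+\theta c_1-r\theta\ge r\,\frac{2-\theta}{2+\theta}.$$
Since $U(1)\le1$, Lemma 4 with $t=\theta$ now gives
$$\frac{1-r}{r}\ge e^{\theta-1}\,\frac{2-\theta}{2+\theta}.$$
The logarithmic derivative of the right side is $-\theta^2/(4-\theta^2)\le0$. Its minimum on $[0,1]$ is therefore $\frac13$, attained at $\theta=1$. Hence $r\le\frac34$. ∎

Theorem 6 of [12] states that building at $0$ with probability $|N_1|/n$, and at $1$ otherwise, is group strategy-proof with ratio $\frac43$. So $\frac43$ is the optimal group strategy-proof ratio when the numbers of locations are unrestricted. Our proof uses only deviations by single agents and by the coalition of all agents.

### 3.5 Discussions

In every profile used for Theorem 2, all agents have satisfaction $0$ at the midpoint. For two such agents, the constant $2/\lambda$ is exact. A stronger bound must therefore use more agents or other satisfaction functions.

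**Proposition 1.** *Suppose there are two agents, and all true and reported locations are restricted to those with $s_i(\frac12)=0$. Then there is a randomized strategy-proof mechanism with approximation ratio at most $2/\lambda$.*

The mechanism and its analysis are in the appendix.

## 4 Max-Variant Satisfaction

The max-variant satisfaction depends only on the midpoint of an agent's extreme locations [12, Proposition 1], so the family of types in Section 3.2 is unavailable. We can still improve the known lower bound by analyzing the two profiles of [12, Theorem 10] more sharply.

**Theorem 4.** *For every even $n$ and any numbers of locations, every randomized strategy-proof mechanism has approximation ratio at least $\frac98$ for the social satisfaction, in either variant.*

*Proof.* Let all locations of each agent coincide, so that the two variants agree. Place half of the agents at $\frac13$ and half at $\frac23$. Since $|y-\frac13|+|y-\frac23|\le1$, we may assume by symmetry that the output satisfies $\mathbb E|y-\frac13|\le\frac12$.

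Move the first half to $0$. By Fact 1, the new output still satisfies $\mathbb E|y-\frac13|\le\frac12$. In the new profile the optimum is at $1$, and
$$\frac{SS(y)}{SS(1)}=\frac23y+\Big|y-\frac23\Big|\le\frac59+\frac23\Big|y-\frac13\Big|.$$
The inequality holds at $y=0,\frac13,\frac23,1$, and both sides are affine between these points. Taking expectations, the mechanism obtains at most $\frac59+\frac13=\frac89$ of the optimum. ∎

## 5 Conclusions and Future Work

For the sum-variant social satisfaction with unrestricted numbers of locations, the best randomized group strategy-proof ratio is exactly $\frac43$. The best randomized strategy-proof ratio is strictly smaller and lies between $1.2844$ and $1.31$.

We have not determined the latter ratio exactly. Our two main lower bounds also need many locations per agent, and the optimal ratios for a fixed number of locations remain open. In particular, we do not know whether $\frac43$ is optimal for group strategy-proof mechanisms with single-location agents or with the max-variant satisfaction.

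## A Appendix

**Proof of Lemma 1.** Split the agents into two fixed groups of size $n/2$. For each of the given values of $k$ and all $a,b\ge0$, fix location vectors in $\{0,\frac12,1\}^k$ whose types $A_k(a)$ and $B_k(b)$ are within $2/k$ of $A(a)$ and $B(b)$. Let $F_k(a,b)\in T$ be the pair $(\mathbb E[\varphi_0],\mathbb E[\varphi_1])$ produced by the mechanism when the two groups report these vectors.

By Fact 1,
$$A_k(a)\cdot F_k(a,b)\ge A_k(a)\cdot F_k(a',b),\qquad B_k(b)\cdot F_k(a,b)\ge B_k(b)\cdot F_k(a,b').$$
With $v=A_k(a)+B_k(b)$, the expected social satisfaction is $\frac n2\,v\cdot F_k(a,b)$ and the optimum is $\frac n2\max\{v_0,v_1\}$. Hence
$$v\cdot F_k(a,b)\ge r\max\{v_0,v_1\}.$$
If the mechanism is group strategy-proof, then the coalition of all agents cannot gain. So $D=F_k(a',b')-F_k(a,b)$ satisfies
$$\min\{A_k(a)\cdot D,\ B_k(b)\cdot D\}\le0.$$

By Tychonoff's theorem, the sequence $(F_k)$ has a cluster point $F$ in the product space $T^{[0,\infty)^2}$. For any finite set of arguments, some subsequence converges to $F$ at all of them. Each inequality above involves at most two arguments and is preserved under limits. Passing to the limit and removing the positive normalizing factors in the incentive conditions gives (R1) and (R2), and also (R3) in the group strategy-proof case. ∎

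**Proof of Proposition 1.** Put $t=\lambda-1$ and $\mu=\frac{\lambda}{2(\lambda+1)}$, and define
$$G(a)=\begin{cases}\mu\lambda,&0\le a\le t,\\ \mu(a+e^{t-a}),&t\le a\le1,\end{cases}\qquad H(a)=G(a)-aG'(a).$$
The function $G$ is convex, nondecreasing and continuously differentiable, and $H$ is nonincreasing. Using $e^{t-1}=1/\lambda$, we get
$$G(1)=\tfrac12,\qquad G(a)+G'(a)\ge\mu(1+a),\qquad H(a)\ge\frac1{\lambda+1}>\frac{\lambda-1}{2(\lambda+1)}\ge G'(a).$$

Consider an agent whose reported satisfaction at her worse endpoint is $a$, with ties between the endpoints broken in a fixed way. She contributes probability $H(a)$ to her better endpoint and $G'(a)$ to the other. By convexity, $H(a)+G'(a)\le G(1)=\frac12$. The probability left after both contributions goes to the midpoint.

An agent with true value $a$ who reports the same better endpoint and the value $a'$ receives
$$G(a')+(a-a')G'(a')\le G(a)$$
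from her own contribution, with equality when $a'=a$. Reporting the opposite endpoint swaps the two probabilities, which cannot help because $H\ge G'$. She cannot affect the other contribution, and the midpoint is worth $0$ to her. So the mechanism is strategy-proof.

If both agents have the same better endpoint, that endpoint is optimal. It has probability at least $2/(\lambda+1)$, which exceeds $\lambda/2$ since $\lambda^2+\lambda<4$.

Otherwise, let their values be $a\ge b$, so that the optimum is $1+a$. The first agent receives
$$G(a)+G'(b)+aH(b)=G(a)+aG(b)+(1-ab)G'(b)\ge G(a)+a\mu\lambda.$$
The second receives at least $G(b)+G'(a)\ge\mu\lambda+G'(a)$. The total is at least $\mu(1+\lambda)(1+a)=\frac\lambda2(1+a)$. ∎
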